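# Lifting Qualitative Independence to Probability in Acyclic Mixed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*This article asks when qualitative conditional independence relations among partitions of a finite frame can be made probabilistic all at once. We call a list of relations liftable if every finite frame that satisfies it carries a strictly positive probability distribution that also satisfies it. Shafer, Shenoy, and Mellouli showed that a single relation is liftable, and that the relations of a qualitative Markov tree are liftable.*

*We show that the relations displayed by an acyclic mixed graph, which may contain lines, arrows, and bidirected arcs, are liftable if and only if the graph is Markov equivalent to a chain graph in the sense of Lauritzen, Wermuth, and Frydenberg. When it is not, lifting fails on a frame with at most nine elements. A polynomial-time procedure finds either the chain graph or the frame.*

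*The same criterion holds for graphs with feedback but no arcs, and for chain graphs under the Andersson-Madigan-Perlman interpretation. A list of unconditional relations is liftable if and only if it is equivalent to the list of a rooted forest. For arbitrary lists, liftability is undecidable.*

KEYWORDS: ***chain graphs, conditional independence, Markov equivalence, mixed graphs, partitions, qualitative independence, qualitative Markov trees***

## INTRODUCTION

We often know which combinations of answers to a set of questions are possible before we know how probable they are. This categorical knowledge has its own independence relations: once one question is settled, the answer to a second may rule out nothing further about a third. Suppose we organize a problem around such relations and later decide to assign probabilities. Can we keep both the relations and all the possibilities?

Shafer, Shenoy, and Mellouli [1], who based the propagation of belief functions on qualitative independence, answer yes in two cases. Their Lemma 1 and its corollary treat a single relation, and their discussion of probabilistic Markov trees treats all the relations of a tree together. In each case they find a distribution that is positive on the whole frame and makes the relations hold probabilistically. We call such a distribution a *lift*. This article asks which other graphical structures always admit one.

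The answer is a class of structures that was introduced for quite different reasons, the chain graphs of Lauritzen and Wermuth [2] and Frydenberg [3]. We prove this within the acyclic mixed graphs, also called chain mixed graphs. These include undirected networks, directed acyclic graphs, regression graphs, and ancestral graphs [4], and they represent everything obtainable from a chain graph by hiding some nodes and conditioning on others [5, 6]. *For an acyclic mixed graph, every finite frame satisfying the graph's relations has a lift if and only if the graph is Markov equivalent to a chain graph.* We also settle three other families of structures, and we show that no algorithm can settle all lists of relations.

It is known that lifts can fail to exist. Abramsky [7] gave a possibilistic no-signalling model that is not the support of a probabilistic one, and Abramsky et al. [8] gave further examples. Albert and Grädel [9] and Abramsky, Puljujärvi, and Väänänen [10] study lifts for the particular independence assumptions of hidden-variable theories. We know of no earlier classification of the structures that always lift.

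The closest graphical result is due to Evans [11]. He showed that the margin of a discrete directed acyclic model with hidden variables is again a directed acyclic model exactly when it imposes no nontrivial inequality constraints. His proof locates small Bell-type and instrumental-type configurations, and ours has a similar outline. But his counterexamples are distributions that obey the independence relations, whereas we must exclude every such distribution on a given support. We must also handle lines meeting arrowheads, which do not occur in his graphs. Markov equivalence for general mixed graphs has recently been studied by Meek and Sadeghi [12]. Our argument does not use their characterizations.

In the next section we define lifts and exhibit six small frames that have none. The third section reviews mixed graphs and constructs lifts for chain graphs. The fourth proves the main theorem. The last treats other kinds of lists.

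## LISTS AND LIFTS

### Statements and Frames

Let $N$ be a finite set of nodes, each carrying a partition $\mathfrak P_i$ of a finite frame $\Theta$. We may merge elements of $\Theta$ that no partition distinguishes, since their total probability can afterwards be shared equally among them. So by a *frame on $N$* we mean a finite nonempty set $\Theta$ of tuples $(\theta_i)_{i\in N}$, with $\mathfrak P_i$ determined by the $i$th coordinate. We use the name of a node for its coordinate as well.

Write $\Theta_A$ for the projection of $\Theta$ on the coordinates in $A$. We say that $\Theta$ is *full on $A$* if $\Theta_A$ is the Cartesian product of the sets $\Theta_i$, $i\in A$.

A *statement* is a triple $\langle A,B\mid C\rangle$ of disjoint subsets of $N$. We write $\langle A,B\rangle$ when $C$ is empty. The frame *satisfies* the statement if, in the notation of [1],

$$[\wedge\{\mathfrak P_i\mid i\in A\},\ \wedge\{\mathfrak P_i\mid i\in B\}]\dashv\wedge\{\mathfrak P_i\mid i\in C\}.$$

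This means that whenever $\theta,\theta'\in\Theta$ agree on $C$, some element of $\Theta$ agrees with $\theta$ on $A\cup C$ and with $\theta'$ on $B\cup C$. A distribution satisfies the statement if it makes $A$ and $B$ conditionally independent given $C$.

A *list* is a set of statements. A *lift* of $\Theta$ for a list $L$ is a distribution that satisfies $L$ and gives every element of $\Theta$ positive probability. The list is *liftable* if every frame that satisfies it has a lift. The support of a distribution satisfying $L$ always satisfies $L$, so a list is liftable precisely when its frames are the supports of its finite distributions.

Both kinds of independence obey the semigraphoid rules. These say that $\langle A,\varnothing\mid C\rangle$ always holds, that $A$ and $B$ may be exchanged, and that

$$\langle A,B\cup D\mid C\rangle\quad\text{if and only if}\quad\langle A,B\mid C\rangle\ \text{ and }\ \langle A,D\mid B\cup C\rangle .$$

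Two lists are *equivalent* if each can be derived from the other by these rules. Equivalent lists have the same frames and the same lifts.

### Six Frames without Lifts

In the following table all coordinates are binary, except that in $F_3$ the coordinate $c$ is a pair of bits. Each frame satisfies the two statements beside it.

| Frame | Coordinates | Elements | Statements | Full on |
|---|---|---|---|---|
| $F_1$ | $(a,b,c)$ | all except $(0,1,0)$ and $(1,0,1)$ | $\langle a,b\rangle$, $\langle a,c\rangle$ | every pair |
| $F_2$ | $(x,y,b,c)$ | the four with $b=x$, $c=y$, and $(0,1,0,0)$ | $\langle x,c\rangle$, $\langle y,b\rangle$ | $xy$, $xc$, $yb$ |
| $F_3$ | $(x,y,b,c)$ | the eight with $c=(b,y)$, and $(1,1,0,(0,0))$ | $\langle x,c\rangle$, $\langle y,b\mid x\rangle$ | $xyb$, $xc$ |
| $F_4$ | $(x,y,b,c)$ | the eight with $b=c$, and $(1,1,0,1)$ | $\langle x,c\mid y\rangle$, $\langle y,b\mid x\rangle$ | $xyb$, $xyc$ |
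| $F_5$ | $(x,y,z)$ | the four with $z=0$, and $(0,0,1)$ | $\langle x,y\rangle$, $\langle x,y\mid z\rangle$ | $xy$ |
| $F_6$ | $(a,x,y,z)$ | the eight with $z=0$, and $(1,0,0,1)$ | $\langle a,xy\rangle$, $\langle x,y\mid az\rangle$ | $axy$ |

The frame $F_4$ is a no-signalling example of the kind found in [7, 8]. The copying of coordinates in $F_2$ and $F_3$ resembles a device of Fritz [13] that Evans also uses.

LEMMA 1 *None of these frames has a lift for its two statements.*

Proof Suppose there is a lift. For $F_2,\ldots,F_6$, let $w>0$ be the probability of the element listed separately.

In $F_1$ we have $\Pr(b=1\mid a=0)<\Pr(c=1\mid a=0)$, and the opposite strict inequality given $a=1$. So these conditional probabilities cannot both be free of $a$.

In $F_2$, let $p_{ij}$ be the probability of the element with $x=b=i$ and $y=c=j$. The two statements say that

$$(p_{00}+w)p_{11}=p_{01}p_{10},\qquad p_{00}p_{11}=(p_{01}+w)p_{10}.$$

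Subtracting gives $w(p_{11}+p_{10})=0$, which is impossible.

In $F_3$, the second statement makes the two bits of $c$ independent given $x=0$. By the first statement they are also independent given $x=1$. Given $x=1$, the pairs $c$ and $(b,y)$ therefore obey the two impossible equations just displayed.

In $F_4$, the statements let us write $\Pr(b=1\mid x,y)=f(x)$ and $\Pr(c=1\mid x,y)=g(y)$. Then $f(1)=g(0)=f(0)=g(1)$, but the ninth element makes $f(1)<g(1)$.

In $F_5$, let $p_{ij}$ be the probability of $(i,j,0)$. We would need both $p_{00}p_{11}$ and $(p_{00}+w)p_{11}$ to equal $p_{01}p_{10}$.

In $F_6$, the second statement makes $x$ and $y$ independent given $a=0$. By the first they are independent given $a=1$. Conditioning on $a=1$ would then give a lift of $F_5$. ■

## MIXED GRAPHS

A mixed graph displays its independence relations through a family of undirected networks. In this section we describe these networks, establish the few properties we need, and treat chain graphs.

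### Basic Definitions

A *mixed graph* $G$ on $N$ may join two distinct nodes by a *line* $i-j$, an *arrow* $i\to j$, an *arc* $i\leftrightarrow j$, or several of these. Nodes joined in any of these ways are *adjacent*.

Write $i\preceq j$ if $j$ can be reached from $i$ by following zero or more lines and forward arrows. Two nodes are *comparable* if one is $\preceq$ the other. A *class* is a maximal set of nodes each of which is $\preceq$ all the others. The graph is *acyclic* if no arrow joins two nodes of one class. In that case the classes are the connected components of the lines. A *chain graph* is an acyclic mixed graph without arcs.

Let $\operatorname{an}(A)$ be the set of nodes $\preceq$ some node of $A$. A set $U$ is *anterior* if $\operatorname{an}(U)=U$. A class $\tau\subseteq U$ is *terminal* in $U$ if $U\setminus\tau$ is also anterior.

A *district* of an anterior set $U$ is a connected component of the lines and arcs within $U$. A node *points into* a set $D$ if it has an arrow to a node of $D$, or an arc to a node of $D$. It may itself belong to $D$.

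The network $G^U$ has node set $U$. Two nodes are *joined* in it if they are adjacent in $G$ or point into a common district of $U$. For a chain graph this is the usual moral graph. If $U\subseteq W$ are anterior, then each district of $U$ lies in a district of $W$, so every edge of $G^U$ is an edge of $G^W$.

The list $L(G)$ consists of the statements $\langle A,B\mid C\rangle$ such that $U=A\cup B\cup C$ is anterior and no edge of $G^U$ joins $A$ to $B$. Every statement given by separation in some $G^U$ follows from $L(G)$ by shrinking $A$ and $B$.

This agrees with the definition by walks in [5, 6]. There a walk is connecting given $C$ if its collider sections, and none of its other sections, meet $C$. (A section is a maximal stretch of lines, possibly a single node. It is a collider if arrowheads enter it at both ends.) A connecting walk from $A$ to $B$ stays in $U=\operatorname{an}(A\cup B\cup C)$, and deleting its collider sections leaves a walk in $G^U$ that avoids $C$. Conversely, a path in $G^U$ that avoids $C$ expands to a walk in $U$ whose noncollider sections avoid $C$. A collider section that misses $C$ is repaired in the usual way, by a detour along lines and arrows to the first node of $C$ and back or, failing that, by rerouting to $A$ or $B$.

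The separation statements of a graph are closed under the semigraphoid rules [6]. So $L(G)$ and $L(H)$ are equivalent exactly when $G$ and $H$ are *Markov equivalent*, that is, have the same separations.

### Properties of the Networks

Call two nodes $i$ and $j$ *inseparable* if they are joined in $G^{\operatorname{an}(i,j)}$, and *separable* otherwise. Inseparable nodes are joined in every $G^U$ that contains them. Adjacent nodes are inseparable.

A frame on a subset $S$ of $N$ can be regarded as a frame on $N$ by making the other coordinates constant.

LEMMA 2 *Let $\Theta$ be a frame on $S\subseteq N$.*

1. *Suppose that for every anterior $U$, either $U\cap S$ is complete in $G^U$ or $\Theta$ is full on $U\cap S$. Then $\Theta$ satisfies $L(G)$.*
2. *If $i,j\in U\cap S$ are not joined in $G^U$, then every lift of $\Theta$ for $L(G)$ makes $i$ and $j$ independent given the rest of $U\cap S$.*

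Proof Take a statement $\langle A,B\mid C\rangle$ of $L(G)$ with union $U$. If $U\cap S$ is complete, then $A$ or $B$ misses $S$ and is constant. If $\Theta$ is full on $U\cap S$, the statement is immediate. For statement 2, drop the constant coordinates from $\langle i,j\mid U\setminus\{i,j\}\rangle$. ■

When $\tau$ is terminal in $U$, let $\partial_U\tau$ denote the set of nodes of $U\setminus\tau$ that are joined to a node of $\tau$ in $G^U$.

LEMMA 3 *Suppose $\tau$ is terminal in $U$.*

1. *An edge of $G^U$ within $U\setminus\tau$ either belongs to $G^{U\setminus\tau}$ or has both ends in $\partial_U\tau$.*
2. *If $G$ is acyclic, every node of $\partial_U\tau$ points into the district of $U$ that contains $\tau$. Hence $\partial_U\tau$ is complete in $G^U$.*

Proof The ends of a new edge point into a district $D$ of $U$ that meets $\tau$. If $D\subseteq\tau$, they are adjacent to $\tau$. Otherwise, since lines do not leave classes, $D$ contains an arc with an end $t\in\tau$. Then $t$ points into $D$ and is joined to both of them. This proves statement 1.

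If $G$ is acyclic, $\tau$ lies in a single district $D$, and no arrow within $U$ starts in $\tau$. A node of $U\setminus\tau$ adjacent to $\tau$ therefore points into $D$. If instead it points into a common district with some $t\in\tau$, then $t$ does so by an arc, and that district is $D$. ■

COROLLARY *Suppose $G$ is acyclic, $i$ and $b$ are inseparable, and $b\not\preceq i$. Then $i$ points into the district of $\operatorname{an}(i,b)$ that contains $b$. If $i$ and $b$ are incomparable, then both belong to this district and both point into it.*

Proof The class of $b$ is terminal in $\operatorname{an}(i,b)$, so statement 2 applies. In the incomparable case the class of $i$ is also terminal. Then $i$ must point into the district by an arc, and so belongs to it. The roles of $i$ and $b$ can now be exchanged. ■

### Chain Graphs

The next theorem extends the construction for trees in [1]. The device of choosing uniformly at each stage is a familiar one.

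THEOREM 1 *If $H$ is a chain graph, then $L(H)$ is liftable.*

Proof Suppose $\Theta$ satisfies $L(H)$. Let $\operatorname{pa}(\tau)$ be the set of nodes with an arrow into the class $\tau$. Let $n_\tau(\theta)$ be the number of elements of $\Theta_{\tau\cup\operatorname{pa}(\tau)}$ that agree with $\theta$ on $\operatorname{pa}(\tau)$. For anterior $U$, set

$$p_U(\theta)=\prod_{\tau\subseteq U}n_\tau(\theta)^{-1}\quad\text{for }\theta\in\Theta_U, \tag{1}$$

and set $p_U=0$ off $\Theta_U$.

If $\tau$ is terminal in $U$, then $L(H)$ contains $\langle\tau,\ U\setminus(\tau\cup\operatorname{pa}(\tau))\mid\operatorname{pa}(\tau)\rangle$. So each $\theta\in\Theta_{U\setminus\tau}$ has exactly $n_\tau(\theta)$ extensions in $\Theta_U$, and summing $p_U$ over the coordinates in $\tau$ gives $p_{U\setminus\tau}$. Every anterior set, including the empty set, can be reached from $N$ by removing terminal classes. Hence $p_N$ is a positive distribution on $\Theta$ with margins $p_U$.

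Now take a statement $\langle A,B\mid C\rangle$ of $L(H)$ with union $U$. Since $\Theta$ satisfies it, the indicator of $\Theta_U$ is the product of the indicators of $\Theta_{A\cup C}$ and $\Theta_{B\cup C}$. Each $\operatorname{pa}(\tau)$ occurring in (1) is complete in $H^U$, so it lies in $A\cup C$ or in $B\cup C$. Thus $p_U$ is a function of the coordinates in $A\cup C$ times a function of those in $B\cup C$, and the statement holds probabilistically. ■

We will recognize chain graphs by the following test.

LEMMA 4 *Let $G$ be a mixed graph. Suppose that whenever $\tau$ is terminal in an anterior set $U$, (i) $\partial_U\tau$ is complete in $G^U$, and (ii) every edge of $G^U$ with an end in $\tau$ is an edge of $G^{\operatorname{an}(\tau)}$. Then $L(G)=L(H)$ for a chain graph $H$.*

Proof Applying (ii) with $U=\operatorname{an}(i,j)$ shows that inseparable nodes $i$ and $j$ are comparable. Form $H$ by joining inseparable nodes with a line if they are in the same class, and otherwise with an arrow from the earlier to the later. Adjacent nodes of $G$ are inseparable, so $H$ is a chain graph with the same relation $\preceq$ and the same anterior sets.

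We show that $H^U=G^U$ by induction on $U$. Let $\tau$ be terminal in $U$. By (ii), the edges of $G^U$ at $\tau$ join exactly the inseparable pairs in $U$ with a member in $\tau$. They are therefore the edges of $H^U$ at $\tau$, and $\partial_U\tau$ is the set of parents of $\tau$ in $H$. By (i) and Lemma 3, the remaining edges of $G^U$ are those of $G^{U\setminus\tau}$ together with all pairs in $\partial_U\tau$. The remaining edges of $H^U$ arise from $H^{U\setminus\tau}$ in the same way. ■

## LIFTING IN ACYCLIC MIXED GRAPHS

THEOREM 2 *For an acyclic mixed graph $G$, the following conditions are equivalent.*

1. *$L(G)$ is liftable.*
2. *Every frame that satisfies $L(G)$, and has at most nine elements and at most four nonconstant coordinates, has a lift.*
3. *$G$ is Markov equivalent to a chain graph.*

*A polynomial-time procedure returns either a Markov equivalent chain graph or a frame that violates condition 2.*

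The procedure adds arrows to $G$ one at a time until all inseparable nodes are comparable. To prove the theorem we need two more lemmas. One says that a step is available unless a small frame has no lift. The other says that a step preserves Markov equivalence.

### Choosing an Arrow

Suppose $G$ is acyclic and has an inseparable pair of incomparable nodes. Among such pairs choose $\{b,c\}$ so that

$$V_0=\operatorname{an}(b,c)$$

is maximal under inclusion. Let $\beta$ and $\gamma$ be the classes of $b$ and $c$. By the corollary to Lemma 3, both classes lie in one district $D_0$ of $V_0$. Let $X$ be the set of all nodes of $N$ that point into $D_0$. The same corollary shows that $b,c\in X$. By the definition of the networks,

$$X\cap U\text{ is complete in }G^U\text{ for every anterior }U\supseteq V_0. \tag{2}$$

Say that $\beta$ is *dominant* if each node of $X\cap\beta$ is inseparable from every other node of $X$. Define dominance for $\gamma$ in the same way.

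LEMMA 5 *If neither class is dominant, then one of $F_1,\ldots,F_4$, placed on suitable nodes, satisfies $L(G)$ and has no lift.*

Proof We may replace $b$ and $c$ by other nodes of $X\cap\beta$ and $X\cap\gamma$. This does not change $V_0$, and by (2) the new pair is inseparable. So we may assume that $b$ is separable from some $y\in X$ and that $c$ is separable from some $x\in X$. Neither $x$ nor $y$ is $b$ or $c$. By (2),

$$c\notin\operatorname{an}(b,y)\quad\text{and}\quad b\notin\operatorname{an}(c,x). \tag{3}$$

Suppose first that we can take $x=y$, and call this node $a$. Place $F_1$ on $S=\{a,b,c\}$. An anterior set containing $b$ and $c$ meets $S$ in a complete set, by (2). Any other anterior set meets $S$ in at most two nodes, and $F_1$ is full on these. So $F_1$ satisfies $L(G)$ by Lemma 2. By (3) and Lemma 2, a lift would satisfy $\langle a,b\rangle$ and $\langle a,c\rangle$, contrary to Lemma 1.

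Otherwise $x\ne y$, the node $x$ is inseparable from $b$, and $y$ is inseparable from $c$. Set $S=\{x,y,b,c\}$. Call a triple $T\subset S$ *constrained* if some anterior $U$ has $U\cap S=T$ and $T$ is not complete in $G^U$. By (2), only $\{x,y,c\}$ and $\{x,y,b\}$ can be constrained. The pairs $\{x,b\}$, $\{b,c\}$, and $\{c,y\}$ are always joined. So by Lemma 2, a frame on $S$ satisfies $L(G)$ if it is full on $\{x,y\}$, $\{x,c\}$, $\{y,b\}$, and the constrained triples.

We claim that a lift of any frame on $S$ satisfies $\langle x,c\mid y\rangle$ if $\{x,y,c\}$ is constrained, and satisfies $\langle x,c\rangle$ if it is not. The set $\operatorname{an}(x,c)$ omits $b$, and its network does not join $x$ to $c$. If this set contains $y$, then the triple is constrained and Lemma 2 gives $\langle x,c\mid y\rangle$. If it omits $y$, Lemma 2 gives $\langle x,c\rangle$. Suppose that in this second case the triple is constrained by some other $U$. Then $G^U$ lacks the edge $xc$ or the edge $xy$. The first gives $\langle x,c\mid y\rangle$ directly. The second gives $\langle x,y\mid c\rangle$, which combines with $\langle x,c\rangle$ to give $\langle x,\{y,c\}\rangle$ and hence $\langle x,c\mid y\rangle$. This proves the claim.

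Symmetrically, a lift satisfies $\langle y,b\mid x\rangle$ if $\{x,y,b\}$ is constrained, and $\langle y,b\rangle$ if it is not.

Now use $F_2$ if neither triple is constrained and $F_4$ if both are. Use $F_3$ if only $\{x,y,b\}$ is constrained, and use $F_3$ with $(x,b)$ and $(y,c)$ exchanged if only $\{x,y,c\}$ is. In each case the frame is full on the required sets, and a lift would contradict Lemma 1. ■

LEMMA 6 *Suppose $\beta$ is dominant, and let $G^+$ be $G$ with the arrow $c\to b$ added. Then $G^+$ is acyclic, and $L(G^+)$ is equivalent to $L(G)$.*

Proof The new graph is acyclic because $b\not\preceq c$. Its anterior sets are the anterior sets of $G$ that contain $c$ whenever they contain $b$. On these sets the networks are unchanged, for $c$ is already joined to $b$ and already points into the district of $b$. Hence $L(G^+)\subseteq L(G)$.

For the rest of the proof we work in $G$. Fix an anterior set $U$ that contains $b$ but not $c$. We must derive the statements of $G^U$ from $L(G^+)$. Set

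$$V=\operatorname{an}(c)\setminus U,\qquad W=U\cup V.$$

The set $W$ is anterior in both graphs and contains $V_0$. Let $D$ be the district of $W$ containing $D_0$, and let $K$ be the set of nodes of $U$ that point into $D$.

**Step 1.** We show that $V\subseteq D_0$. The class $\gamma$ lies in $D_0$. Any other class in $V$ has a node $v$ with an arrow into a later class in $V$. By downward induction we may assume that this later class lies in $D_0$, so that $v\in X$. By dominance, $v$ is inseparable from $b$. It is incomparable with $b$, because $v\notin U$ and $b\not\preceq c$. By the corollary to Lemma 3, $v$ and $b$ share a district of $\operatorname{an}(v,b)\subseteq V_0$. So $v$, and with it its class, lies in $D_0$.

**Step 2.** We show that it suffices to prove $K$ complete in $G^U$. Since $U$ is anterior, no line or arrow leads from $V$ into $U$. By Step 1, $V\subseteq D$. So a node of $U$ adjacent to $V$ points into $D$, and $D$ is the only district of $W$ into which a node of $V$ can point. It follows that every node of $U$ joined to $V$ in $G^W$ lies in $K$. The districts of $W$ other than $D$ are districts of $U$, so every edge of $G^W$ within $U$ that is missing from $G^U$ has both ends in $K$.

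If $K$ is complete in $G^U$, then deleting the nodes of $V$ from a path in $G^W$ between nodes of $U$ leaves a path in $G^U$. Every separation in $G^U$ is then a separation in $G^W$, and so follows from $L(G^+)$.

**Step 3.** Let $E$ be the district of $U$ containing $\beta$. We show that every $w\in(X\cap U)\setminus\beta$ satisfies $b\not\preceq w$ and points into $E$.

Suppose $b\preceq w$. Then $\operatorname{an}(w,c)\supseteq V_0$, so $w$ and $c$ are inseparable by (2). They are incomparable, because $c\notin U$ and $b\not\preceq c$. Also $w\notin V_0$, since $w\notin\beta$ and $w\not\preceq c$. This contradicts the maximality of $V_0$. So $b\not\preceq w$. By dominance $w$ is inseparable from $b$, and the corollary to Lemma 3 shows that $w$ points into $E$.

**Step 4.** We show that $K$ is complete in $G^U$. Suppose first that $K\subseteq X$. The nodes of $K\setminus\beta$ point into $E$ by Step 3, so they are joined to one another. The nodes of $K\cap\beta$ are joined to all the others by dominance.

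Now suppose $K\not\subseteq X$, and take any $i\in K\setminus X$. It points into $D$ at a node $u\notin D_0$. Follow lines and arcs in $W$ from $u$ until $D_0$ is first reached, and let $w$ be the last node before it. By Step 1, the path from $u$ to $w$ lies in $U$. The edge from $w$ into $D_0$ is an arc, because $D_0$ is a union of classes. So $w\in X$. Moreover $w\notin V_0$, since otherwise this arc would put $w$ in $D_0$. Together with Step 3, this shows that $w$ is incomparable with the nodes of $\beta$.

Take any $b'\in X\cap\beta$. By dominance it is inseparable from $w$. By the corollary to Lemma 3, $w$ and $b'$ belong to one district of $\operatorname{an}(w,b')\subseteq U$, and both point into it. Hence $b'$ points into $E$. Also $w\in E$, so $u\in E$ and $i$ points into $E$.

Thus the nodes of $K\setminus X$ and of $X\cap\beta$ point into $E$, and by Step 3 so do the remaining nodes of $K$. Again $K$ is complete. ■

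### Completing the Procedure

Proof of Theorem 2 Condition 3 implies condition 1 by Theorem 1, and condition 1 obviously implies condition 2.

To show that 2 implies 3, repeat the following step as long as there is an inseparable pair of incomparable nodes. Choose the pair as above. If one of its classes is dominant, add the arrow given by Lemma 6, exchanging the names of $b$ and $c$ if necessary. If neither is dominant, stop with the frame given by Lemma 5. All the lists encountered are equivalent, so this frame violates condition 2 for the original graph.

Each added arrow makes a new pair of nodes comparable. So there are fewer than $|N|^2$ steps, and each requires only computations of anterior sets and connected components.

It remains to consider an acyclic graph in which all inseparable nodes are comparable. We apply Lemma 4, whose construction also takes polynomial time. Its condition (i) holds by Lemma 3.

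For condition (ii), let $\tau$ be terminal in $U$, and let $t\in\tau$ be joined to $i$ in $G^U$. Every node of $U$ inseparable from $t$ is comparable with $t$ and hence lies in $\operatorname{an}(\tau)$. This settles the case where $i$ is adjacent to $t$. Otherwise $i$ and $t$ point into the district $D$ of $U$ containing $\tau$, and $t$ does so by an arc. The other end of this arc lies in $\operatorname{an}(\tau)$. So $t$ points into the district $D'$ of $\operatorname{an}(\tau)$ that contains $\tau$.

Any other node of $U$ that points into $D'$ is then inseparable from $t$, and so lies in $\operatorname{an}(\tau)$. Hence no line or arc leads from $D'$ to $U\setminus\operatorname{an}(\tau)$, and $D=D'$. It follows that $i$ lies in $\operatorname{an}(\tau)$ and is joined to $t$ in $G^{\operatorname{an}(\tau)}$. ■

EXAMPLE 1 *The procedure turns the arcs $x\leftrightarrow b\leftrightarrow c$ into the chain graph $x\to b\leftarrow c$. With one more arc, $c\leftrightarrow y$, it stops with $F_4$. If the arc $y\leftrightarrow x$ is added too, the list is equivalent to the pair $\langle x,c\rangle$, $\langle y,b\rangle$, and $F_2$ has no lift. Thus Lemma 1 of [1] cannot always be applied twice at once, even to four different partitions.*

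The theorem has a consequence for hidden variables. It is a categorical counterpart, for chain graphs, of the existence of inequality constraints in [11].

COROLLARY *Let $H$ be a chain graph on a set containing $N$. Let $G$ be an acyclic mixed graph on $N$ whose separations are those of $H$ that involve only nodes of $N$. If $G$ is not Markov equivalent to a chain graph, then some frame with at most nine elements satisfies $L(G)$ but is not the projection of any finite frame satisfying $L(H)$.*

Proof A frame satisfying $L(H)$ has a lift by Theorem 1, and the margin of that lift on $N$ is a lift of the projection for $L(G)$. Now apply Theorem 2. ■

## OTHER KINDS OF LISTS

In this section we show that the criterion of Theorem 2 holds for two other families of graphs. We then classify lists of unconditional statements, and we explain why arbitrary lists have no effective classification.

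### Graphs with Feedback

Mixed graphs without arcs include the directed cyclic graphs of Spirtes [14] and the reciprocal graphs of Koster [15].

THEOREM 3 *Let $G$ be a mixed graph without arcs, not necessarily acyclic. Then $L(G)$ is liftable if and only if $G$ is Markov equivalent to a chain graph. If it is not liftable, some frame with five elements satisfies it and has no lift.*

Proof Without arcs, every district lies within a class. If $\tau$ is terminal in $U$, then within $U$ its nodes can point only into districts inside $\tau$. So condition (ii) of Lemma 4 holds, and $\partial_U\tau$ is the set of nodes outside $\tau$ with an arrow into $\tau$. If condition (i) also holds, we apply Lemma 4 and Theorem 1.

Otherwise there is a class $\tau$ with two such nodes, $x$ and $y$, that are not joined in $G^{\operatorname{an}(\tau)}$. Use $F_5$, giving every node of $\tau$ the value $z$ and making the nodes outside $\tau\cup\{x,y\}$ constant.

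Take a statement $\langle A,B\mid C\rangle$ of $L(G)$ with union $U$. If $U$ misses $\tau$, the statement holds because $F_5$ is full on $\{x,y\}$. If $C$ meets $\tau$, it holds because $F_5$ satisfies $\langle x,y\mid z\rangle$. Otherwise $\tau$, being connected in $G^U$, lies on one side, say in $A$. Then $x,y\notin B$, and $B$ is constant. So the frame satisfies $L(G)$.

The anterior sets $\operatorname{an}(\tau)$ and $\operatorname{an}(\tau)\setminus\tau$ show that a lift would satisfy $\langle x,y\mid z\rangle$ and $\langle x,y\rangle$, contrary to Lemma 1. ■

### The Alternative Interpretation of Chain Graphs

Andersson, Madigan, and Perlman [16] read a different list, the *AMP list*, from a chain graph. We use its description by walks [6, 17]. An inner node $v$ of a walk is a *triplex* if it appears as $\to v\leftarrow$, $\to v\,-$, or $-\,v\leftarrow$. A walk is *open* given $C$ if its triplexes are in $C$ and its other nodes are not. The AMP list contains $\langle A,B\mid C\rangle$ when no open walk joins $A$ to $B$.

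In particular, order the classes so that arrows run forward, and let $\Pi$ be the union of the classes before $\tau$. The AMP list contains

$$\langle\sigma,a\mid\Pi\setminus\{a\}\rangle\quad\text{and}\quad\langle i,j\mid\Pi\cup(\tau\setminus\{i,j\})\rangle \tag{4}$$

whenever $a\in\Pi$ has no arrow into the set $\sigma\subseteq\tau$, and whenever $i,j\in\tau$ are not adjacent [16].

A *biflag* is an induced subgraph consisting of a chordless path of lines $c_1-\cdots-c_k$ together with one of the following:

1. a node $a$ with arrows to exactly $c_2,\ldots,c_{k-1}$, where $k\ge3$;
2. a node $x$ with arrows to exactly $c_1,\ldots,c_{k-1}$ and a node $y$ with arrows to exactly $c_2,\ldots,c_k$, where $k\ge2$ and $x$ and $y$ may be adjacent.

It is proved in [16] that the AMP list of a chain graph is equivalent to $L(H)$ for some chain graph $H$ if and only if the graph has no biflag.

THEOREM 4 *The AMP list of a chain graph is liftable if and only if it is equivalent to $L(H)$ for some chain graph $H$. If it is not liftable, some frame with nine elements satisfies it and has no lift.*

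Proof By Theorem 1 and the result just quoted, it suffices to construct the frame from a biflag. We make all nodes outside the biflag constant. A walk that is open in the biflag is open in the whole graph, so we need only check the statements $\langle A,B\mid C\rangle$ of the biflag itself. We may assume that $A$ and $B$ are nonempty.

For a biflag of the first kind, use $F_6$ with $x=c_1$ and $y=c_k$, and give every node of $Z=\{c_2,\ldots,c_{k-1}\}$ the value $z$. If $C$ misses $Z$, then the path cannot meet both $A$ and $B$. So one side is $\{a\}$, and the statement involves only $a$, $x$, and $y$, on which the frame is full.

If $C$ meets $Z$, then $z$ is given. Let $c_j$ and $c_l$ be the first and last nodes of $Z$ in $C$. The walks $a\to c_j-\cdots-x$ and $a\to c_l-\cdots-y$ show that $a$ is not on the opposite side from $x$ or from $y$. Joined at $a$, they show that $x$ and $y$ can be on opposite sides only if $a\in C$. Thus the only nontrivial requirement is $\langle x,y\mid az\rangle$, which holds. By (4), a lift would satisfy both statements of $F_6$.

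For a biflag of the second kind, use $F_4$ with $b=c_1$, and give every node of $Z=\{c_2,\ldots,c_k\}$ the value $c$. The set $Z$ can meet both $A$ and $B$ only if it meets $C$. Since $F_4$ is full on $xyb$ and on $xyc$, this settles the statements that omit $b$ or omit all of $Z$. Consider a statement that involves both.

Suppose $C$ meets $Z$, first at $c_j$. If $b\notin C$, the walks $x\to b$ and $y\to c_j-\cdots-b$ show that neither $x$ nor $y$ is on the opposite side from $b$. If $b\in C$, the walk $x\to b-\cdots-c_j\leftarrow y$ shows that $x$ and $y$ are not on opposite sides. Either way, one side is contained in $Z$ and is determined by $C$, so the statement holds.

Suppose instead that $C$ misses $Z$, and that $c_j\in Z$ lies in $A$. Then $B$ misses $Z$ and $y$. If $b\notin C$, then $b\in A$, and so $x\notin B$. If $b\in C$, the walk $x\to b-\cdots-c_j$ shows that $x\notin B$. So $B$ is empty, and this case does not arise.

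Applying (4) with $\sigma=\{c_1\}$ and with $\sigma=\{c_k\}$ shows that a lift would satisfy both statements of $F_4$. For both kinds of biflag, Lemma 1 completes the proof. ■

### Unconditional Statements

Lemma 1 of [1] concerns unconditional independence, so it is natural to ask which lists of unconditional statements lift, whether or not they come from a graph. The answer is a hierarchy. Given a rooted forest on $N$, its *list* consists of the statements $\langle A,B\rangle$ in which no node of $A$ is an ancestor or a descendant of a node of $B$.

THEOREM 5 *A list of unconditional statements is liftable if and only if it is equivalent to the list of a rooted forest on $N$.*

Proof Given a forest, let $H$ have an arrow from each node to each of its proper ancestors. An anterior set $U$ is a union of disjoint whole subtrees, and $H^U$ is the disjoint union of the complete networks on the maximal ones. So $L(H)$ and the list of the forest are both equivalent to the mutual independence of disjoint whole subtrees. Theorem 1 applies.

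Conversely, suppose $L$ is liftable. Say that a set *splits* if it is the union of nonempty sets $A$ and $B$ with $\langle A,B\rangle$ derivable from $L$. Let $\Gamma$ be the network that joins $i$ and $j$ when $\{i,j\}$ does not split. No edge of $\Gamma$ joins the two sides of a derivable unconditional statement. We claim that, conversely, $\langle A,B\rangle$ is derivable whenever no edge of $\Gamma$ joins $A$ to $B$.

Take a counterexample with $S=A\cup B$ minimal. The set $S$ does not split. For if it split into $A'$ and $B'$, minimality would give $\langle A\cap A',B\cap A'\rangle$ and $\langle A\cap B',B\cap B'\rangle$. With $\langle A',B'\rangle$, these yield $\langle A,B\rangle$ by the semigraphoid rules.

Clearly $|S|\ge3$, so we may assume that there are $a\in A$ and distinct $b,c\in B$. Set $R=S\setminus\{a,b,c\}$. By minimality, $\langle A,B\setminus\{c\}\rangle$ and $\langle A,B\setminus\{b\}\rangle$ are derivable, and hence so are $\langle a,b\mid R\rangle$ and $\langle a,c\mid R\rangle$.

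Let $\Theta$ consist of all binary tuples on $S$, except the two in which all coordinates in $R$ are zero and $(a,b,c)\notin F_1$. This frame is full on every proper subset of $S$. Since $S$ does not split, $\Theta$ satisfies $L$. Conditioning a lift on all coordinates in $R$ being zero would give a lift of $F_1$. This contradiction proves the claim.

If $\Gamma$ had an induced path $x,b,c,y$, then $F_4$ would satisfy $L$. A lift would satisfy $\langle x,\{c,y\}\rangle$ and $\langle\{x,b\},y\rangle$, and hence both statements of $F_4$. If $\Gamma$ had an induced cycle $x,b,c,y$, then $F_2$ would satisfy $L$, and a lift would satisfy both statements of $F_2$. Lemma 1 excludes both cases.

Wolk [18] proved that a finite network with no induced path or cycle on four nodes is the comparability graph of a rooted forest. By the claim, $L$ is equivalent to the list of this forest. ■

### Arbitrary Lists

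Kühne and Yashfe [19] proved that no algorithm decides whether a given finite matroid is entropic. By Matúš [20], a matroid with ground set $E$ and rank function $r$ is entropic if and only if, for some integer $d\ge2$, there is a frame on $E$ with

$$|\Theta_A|=d^{\,r(A)}\quad\text{for all }A\subseteq E. \tag{5}$$

We reduce this problem to ours. The doubling of nodes in the proof is a known way of imitating functional dependence; compare Herrmann [21].

THEOREM 6 *No algorithm decides whether a given list is liftable.*

Proof Take a matroid. We may delete its loops and assume that $E$ is nonempty. Fix $e\in E$, and consider the following requirements.

1. For each independent set $I$ and each $i\in I$, the statement $\langle i,I\setminus\{i\}\rangle$ holds. Each element of a circuit is a function of the others.
2. For each independent pair $\{i,j\}$ there is a new node $z$. The statements $\langle i,z\rangle$ and $\langle j,z\rangle$ hold, and each of $i,j,z$ is a function of the other two.
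3. Three new nodes $a,b,c$ are functions of $e$, and $\langle a,b\rangle$ and $\langle a,c\rangle$ hold.

In a frame meeting these requirements, all nodes of $E$ have the same number $d$ of values. This follows from requirement 1 for parallel pairs, and from $|\Theta_i||\Theta_z|=|\Theta_j||\Theta_z|$ for independent pairs. Requirement 1 then gives (5). So if the matroid is not entropic, then $d=1$ and all coordinates are constant.

If the matroid is entropic, we can arrange $d\ge6$ in (5) by taking a Cartesian power. Identify each set of values with the integers modulo $d$, set $z=i+j$, and let $(a,b,c)$ be a function of $e$ with range $F_1$. The resulting frame meets all the requirements.

Now form a list $L$. Give every node $i$ a twin $i'$, and include $\langle i,R\mid i'\rangle$ and $\langle i',R\mid i\rangle$, where $R$ consists of all nodes other than $i$ and $i'$. Keep the unconditional statements above. Replace each requirement that $i$ be a function of $A$ by $\langle i,i'\mid A\rangle$.

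If the matroid is entropic, take the frame just constructed and set $i'=i$ for every $i$. It satisfies $L$, and by Lemma 1 it has no lift.

Suppose the matroid is not entropic, and let $\Theta$ satisfy $L$. Let $Y_i$ be the variable that induces the finest common coarsening $\mathfrak P_i\vee\mathfrak P_{i'}$. By the twin statements, the set of values of $R$ compatible with a value of $(i,i')$ depends only on $i$, and also only on $i'$. So it depends only on $Y_i$. Thus in any element of $\Theta$ we may replace the value of $(i,i')$ by any other with the same $Y_i$.

The $Y_i$ inherit the unconditional statements. They also meet the functional requirements. Indeed, if two elements have the same $Y_j$ for all $j\in A$, replacements at the nodes of $A$ make them agree on $A$. Then $\langle i,i'\mid A\rangle$ supplies an element that takes $i$ from the first and $i'$ from the second, so the two have the same $Y_i$.

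Hence all the $Y_i$ are constant, and $\Theta$ is the Cartesian product of the sets $\Theta_{\{i,i'\}}$. Such a set is itself a product whenever $L$ contains a statement $\langle i,i'\mid A\rangle$. The uniform distribution on $\Theta$ therefore satisfies $L$.

So $L$ is liftable if and only if the matroid is not entropic. ■

One graphical case is left open here. Theorem 2 allows arcs and Theorem 3 allows feedback, but we have not determined whether the same criterion holds for every mixed graph that has both.
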